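# The Limits of Portfolio Shrinkage for Non-Gaussian Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal portfolio shrinkage combines portfolios built from the first two sample moments of $T$ returns on $N$ assets. We ask how far it can be improved when returns are not Gaussian. Suppose that returns contain a Gaussian idiosyncratic component and satisfy certain moment bounds. Then every rotation-equivariant function of the two moments, even one tailored to the true distribution, is asymptotically matched by a spectral shrinkage with $o(T)$ parameters. For i.i.d. returns with bounded kurtosis, $o(T)$ extra observations suffice to learn these parameters.

Going beyond the moments, however, can bring unbounded gains. With stochastic volatility, identity covariance, and an isotropic Gaussian prior on risk premia, the worst-case share of the attainable squared Sharpe ratio that the moments deliver is exactly $(1-1/c)_+$, where $c=\lim N/T$. For every $c$ and every nonconstant volatility law bounded away from zero and infinity, there are also one-factor markets in which reweighting the dates beats every fixed Ridge ensemble by an arbitrarily large factor.

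## 1 Introduction

The Universal Portfolio Shrinkage Approximator (UPSA) of (Kelly et al., 2024) holds each sample principal component (PC) in proportion to its average return times a function of its eigenvalue. The method is universal because mixtures of Ridge penalties approximate any continuous function of the eigenvalue. This leaves open whether a function of the eigenvalue is the right object to look for.

An investor could try to do better in two ways. She could use the same two sample moments more flexibly, for instance by keeping only the PCs whose average returns are significant. Adding such a Lasso step is an extension that (Kelly et al., 2024, footnote 28) leave open. Alternatively, she could use information that the two moments discard. For i.i.d. Gaussian returns there is none, because the moments are sufficient. Actual returns have skewness, fat tails, and changing volatility.

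Our first question is therefore *whether any other use of the sample moments can beat spectral shrinkage once normality is dropped*. We let the competing rule depend on the true distribution, and require only that it favor no direction in the space of assets. We assume that a fixed share of return variance, however small, comes from Gaussian idiosyncratic noise. The remaining component may be i.i.d. with bounded kurtosis, which allows pervasive factors. It may instead have arbitrary serial dependence, provided its conditional second moment matrix is bounded. In both cases the answer is no. Grouping neighboring PCs into slightly more than $T^{3/4}$ blocks, with one well-chosen coefficient per block, matches every such rule asymptotically (Theorem 1). In the i.i.d. case a single feasible procedure finds the blocks and the coefficients from $o(T)$ extra observations (Corollary 2).

The proof needs no limiting eigenvalue distribution. It rests on two exact identities, obtained by rotating neighboring PCs in the space of assets and the space of dates at the same time. The first says that the data can hardly detect such rotations. The second says that undetectable rotations leave no predictable pricing error inside a block.

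Our second question is *how much the two moments lose*. We study it in a model with common stochastic volatility. When the covariance is the identity and risk premia have an isotropic Gaussian prior, the answer depends sharply on the complexity $c=\lim N/T$. For $c>1$, the Ridgeless portfolio retains the share $1-1/c$ of the attainable squared Sharpe ratio under every volatility law. No combination of $o(N)$ portfolios built from the moments can guarantee more, even with weights chosen by an oracle. For $c\le1$, no positive share can be guaranteed (Theorem 3).

When the premium comes from a weak factor, any amount of stochastic volatility is enough to open an unbounded gap. We construct one-factor markets with premium $\theta$ in which UPSA, on any fixed grid, has a Sharpe ratio of order at most $\theta^2$. Reweighting the dates before shrinking gives order $\theta$ (Theorem 4).

## 2 Literature Review

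The paper connects three strands of work.

**Optimal spectral shrinkage:** Eigenvalue shrinkage goes back to (Stein, 1986), and (Ledoit and Wolf, 2017) develop it for portfolios. (Kelly et al., 2024) tune the shrinkage function to out-of-sample utility, and (Ruelloux et al., 2025) stabilize the resulting weights. In regression, (Lu et al., 2026) attain the best analytic spectral filter for general designs, and (Stark et al., 2026) characterize when Ridge is the best continuous filter. These optimality results compare functions of the eigenvalues with each other. Our benchmark also contains rules that are nonlinear in the PC means, such as those of (Kozak et al., 2020) and (Lettau and Pelger, 2020).

**Equivariant benchmarks:** Optimality among rotation-equivariant procedures is established by (Dicker, 2016) for Ridge with an isotropic Gaussian design, and by (Donoho et al., 2018) for covariance estimation in spiked models. Theorem 1 requires neither a parametric law nor a covariance model. Competing with a symmetric rule that knows the distribution follows (Orlitsky and Suresh, 2015). Our identities are of Schwinger–Dyson type; see (Collins et al., 2009). The idea that a Gaussian component mixes neighboring eigenvectors is central to (Bourgade and Yau, 2017).

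**Heterogeneous volatility:** (El Karoui, 2010) shows that elliptical returns change the high-dimensional behavior of the Markowitz portfolio. Inverse-variance weighting is classical, and normalizing observations before extracting PCs is the spherical PCA of (Locantore et al., 1999). (Couillet, 2015) shows that robust scatter matrices can reveal spikes that the sample covariance hides, which is the mechanism behind Theorem 4. What is new in Section 5 are the bounds on what can be achieved without reweighting.

## 3 Optimal Moment Rules

We observe excess returns $F_1,\dots,F_T\in\mathbb R^N$, $T\ge2$, and write

$$
m=\frac1T\sum_{t=1}^TF_t,\qquad \hat M=\frac1T\sum_{t=1}^TF_tF_t',\qquad S=\hat M-mm'. \tag{1}
$$

A spectral shrinkage portfolio is $f(\hat M)m$. The Ridge ensemble on a finite grid $Z\subset(0,\infty)$ is the linear span of the portfolios $(\hat M+zI)^{-1}m$, $z\in Z$. UPSA and its constrained version each select an element of this span.

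In Sections 3 and 4, returns are $F_t=A_t+X_t$, where the $X_t$ are i.i.d. $N(0,I)$ and independent of the process $(A_t)$. Unit noise variance is a choice of units. Let $\mu$ and $M$ be the mean and the second moment matrix of $F_{T+1}$ given $A_1,\dots,A_T$. The out-of-sample quadratic utility of a portfolio is

$$
u(\pi)=\pi'\mu-\tfrac12\pi'M\pi. \tag{2}
$$

Since $M\succeq I+\mu\mu'$, we have $\mu'M^{-1}\mu\le1$ and $u\le1/2$.

**Assumption 1** *For a constant $K\ge1$, we have $E\|F_t\|^2\le KT$ for all $t$, and one of the following holds.*

*(a) The $A_t$ are i.i.d., and $E(a+x'F_t)^4\le K\big(E(a+x'F_t)^2\big)^2$ for all $a\in\mathbb R$ and $x\in\mathbb R^N$.*

*(b) The $A_t$ have any joint law, and $\|M\|\le K$ almost surely.*

When $N=cT$, the first condition says that the noise accounts for at least the share $c/K$ of the average second moment. In Sections 3 and 4 and their proofs, $C$ denotes constants that depend only on $K$.

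**Definition 1 (Moment Rules)** *A moment rule is a measurable map $\pi(m,\hat M)$ such that $\pi(Om,O\hat MO')=O\pi(m,\hat M)$ for every orthogonal $O$. The moment frontier $\mathcal V$ is the supremum of $E[u(\pi)]$ over moment rules.*

Moment rules include Ridge, nonlinear covariance shrinkage, Lasso and elastic net on PCs, and risk-premium PCA. Their tuning parameters may be any rotation-invariant functions of the moments. They may also depend on the true distribution, since the supremum is taken separately for each market.

The frontier has a Bayesian description. Let $Y$ and $B$ be the $T\times N$ matrices with rows $F_t'/\sqrt T$ and $A_t'/\sqrt T$, and let $e=\mathbf 1/\sqrt T$. Then $m=Y'e$ and $\hat M=Y'Y$. Draw Haar orthogonal matrices $O_T$ and $O_N$, independent of each other and of everything else, and make the replacement

$$
(Y,e,B,\mu,M)\ \longrightarrow\ (O_TYO_N',\ O_Te,\ O_TBO_N',\ O_N\mu,\ O_NMO_N'). \tag{3}
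$$

We keep the same letters for the rotated objects, and use $\mathbb E$ for expectations in this *rotated experiment*. The investor sees $D=(Y,e)$. Write $\mathbb E_D=\mathbb E[\,\cdot\,|D]$, $\mu_D=\mathbb E_D\mu$, and $M_D=\mathbb E_DM$.

**Lemma 1 (The Optimal Moment Rule)** *Under Assumption 1, a moment rule has the same expected utility in the original and rotated experiments. The portfolio $\pi_D=M_D^{-1}\mu_D$ is a moment rule, and every function $\pi$ of $D$ satisfies*

$$
\mathbb E[u(\pi)]=\mathcal V-\tfrac12\,\mathbb E\big[(\pi-\pi_D)'M_D(\pi-\pi_D)\big]. \tag{4}
$$

The rule $\pi_D$ depends on the entire law of returns and generally has no usable formula. The next section shows that it nevertheless has a simple shape.

## 4 Universality of Spectral Shrinkage

Let $Y=V\operatorname{diag}(s)U'$ be the thin singular value decomposition, with $n=\min(N,T)$ singular values. Almost surely $s_1>\dots>s_n>0$, and all coordinates of $y=V'e$ are nonzero. The columns $U_i$ are the sample PCs, with eigenvalues $\lambda_i=s_i^2$ and average returns $U_i'm=s_iy_i$.

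**Definition 2 (Block Shrinkage)** *Partition $\{1,\dots,n\}$ into blocks $b$ of consecutive indices. A block portfolio for this partition is*

$$
w=\sum_b\alpha_b\sum_{i\in b}y_iU_i=\sum_b\alpha_b\sum_{i\in b}\frac{U_i'm}{\sqrt{\lambda_i}}\,U_i,\qquad\alpha_b\in\mathbb R. \tag{5}
$$

*We write $\mathcal B_J$ for the set of block portfolios over all partitions with at most $J$ blocks.*

Thus $\mathcal B_J$ consists of the portfolios $f(\hat M)m$ for which $\sqrt\lambda f(\lambda)$ is a step function with at most $J$ pieces.

In the rotated experiment, define

$$
\Gamma=\tfrac12(V'BU+U'B'V),\qquad \Xi_{ij}=2T(s_j-s_i)\Gamma_{ij},\qquad a_i=\mathbb E[\Gamma_{ii}\,|\,Y]. \tag{6}
$$

Up to sign, $\Xi_{ij}$ is the derivative of the log-likelihood under a simultaneous rotation in the planes $(U_i,U_j)$ and $(V_i,V_j)$.

**Lemma 2 (Rotation Identities)** *Under Assumption 1, for all $i$ and $j$,*

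$$
\mathbb E[\Xi_{ij}^2\,|\,Y]=2T(s_i-s_j)(a_i-a_j). \tag{7}
$$

*Let a partition and a block portfolio $w$ for it be functions of $D$, and let $r=U'(\mu-Mw)$ be the pricing errors of the PCs. For a block $b$ of size $k$, let $Q_b$ project onto the vectors in $\mathbb R^n$ that are supported on $b$ and orthogonal to $y$. Then*

$$
(k-2)\,Q_b\,\mathbb E_D[r]=-\mathbb E_D[Q_b\,\Xi\,Q_b\,r]. \tag{8}
$$

Identity (7) forces the $a_i$ to be ordered like the $s_i$. A bounded monotone sequence cannot have many large increments, so for most neighboring pairs *both* differences in (7) are small. Identity (8) turns this into a bound on the pricing errors that block shrinkage leaves behind.

**Theorem 1 (Spectral Shrinkage Exhausts the Moments)** *Under Assumption 1, let $1\le J\le T$ and $\varepsilon_J=(T^3/J^4)^{1/5}$. Then*

$$
E\Big[\max_{w\in\mathcal B_J}u(w)\Big]\ \ge\ \mathcal V-C\varepsilon_J. \tag{9}
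$$

*Moreover, every moment rule $\pi$ satisfies*

$$
E[u(\pi)]\ \le\ \mathcal V-\tfrac14\,E\big[\min\{1,\operatorname{dist}(\pi,\mathcal B_J)^2\}\big]+C\varepsilon_J. \tag{10}
$$

The maximum in (9) uses the true moments. Since $J$ can be much smaller than $T$, a short validation sample can replace them.

**Corollary 2 (A Feasible Universal Rule)** *Under Assumption 1(a), suppose that $T'\ge CJ\log T$ further observations are available. There is a rule $\hat\pi\in\mathcal B_J$, constructed without knowledge of the law of $A_t$, such that*

$$
E[u(\hat\pi)]\ \ge\ \mathcal V-C\varepsilon_J-C\sqrt{J\log T/T'}. \tag{11}
$$

*With $J\asymp T^{4/5}$ and $T'\asymp T^{9/10}$, the shortfall from the frontier for $T$ observations is $O(T^{-1/25})$.*

These results answer the Lasso question for large markets that satisfy Assumption 1. By (9), selecting PCs by their average returns gives no asymptotic advantage over the best block shrinkage. By (10), selection is strictly harmful whenever it keeps the portfolio away from $\mathcal B_J$. Skewness and fat tails do not change this conclusion.

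## 5 Beyond Sample Moments

### 5.1 Stochastic Volatility

We now let $N/T\to c\in(0,\infty)$ and consider

$$
F_t=\mu+\sqrt{\tau_t}\,\Sigma^{1/2}X_t. \tag{12}
$$

The $\tau_t$ are i.i.d. and independent of $\mu$ and of the standard Gaussian vectors $X_t$. A *volatility law* is a law for $\tau_t$ with mean one and compact support in $(0,\infty)$. It does not vary with $T$. Put $H=E[1/\tau_t]$, and define the out-of-sample Sharpe ratio by $SR(\pi)=\pi'\mu/\sqrt{\pi'\Sigma\pi}$, with $SR(0)=0$.

A simple way to use more than the two moments is to reweight the dates:

$$
\omega_t=\frac{\|F_t\|^{-2}}{\sum_{j}\|F_j\|^{-2}},\qquad m_\omega=\sum_t\omega_tF_t,\qquad S_\omega=\sum_t\omega_tF_tF_t'-m_\omega m_\omega'. \tag{13}
$$

Let $m_*$ and $S_*$ be the same quantities with the ideal weights $\tau_t^{-1}/(T\hat H)$, where $\hat H=T^{-1}\sum_t\tau_t^{-1}$.

**Lemma 3 (Weighted Moments)** *Given $\mu$ and the $\tau_t$, the vector $m_*$ is $N(\mu,\Sigma/(T\hat H))$ and is independent of all differences $F_t-F_j$. The matrix $T\hat HS_*$ is Wishart with $T-1$ degrees of freedom and scale $\Sigma$. If $\Sigma\succeq I$, $\|\Sigma\|=O(1)$, and $\|\mu\|=O_P(1)$, then $\|m_\omega-m_*\|$ and $\|S_\omega-S_*\|$ tend to zero in probability.*

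### 5.2 The Price of Using Only Moments

To cover cross-validation, we enlarge the class of competitors. A *moment fund* is any measurable portfolio-valued function of $(m,\hat M)$, equivariant or not. We allow $L=o(N)$ funds, and let an oracle who knows $\mu$ choose the best portfolio in their span $\mathcal L$. This includes UPSA with $o(N)$ penalties, however its weights are selected.

**Theorem 3 (Sharp Worst-Case Efficiency)** *Let $\Sigma=I$ and $\mu\sim N(0,\theta^2I/N)$ with $\theta>0$, and put $\mathcal S=\theta^4/(\theta^2+c/H)$.*

*(i) We have $E[SR(m_\omega)^2]\to\mathcal S$. Every function $\pi$ of the returns has $\limsup E[SR(\pi)^2]\le\mathcal S$.*

*(ii) If $c>1$, then for every volatility law and every $\theta$, the Ridgeless portfolio satisfies*

$$
E[SR(\hat M^+m)^2]\ \to\ (1-1/c)\,\mathcal S. \tag{14}
$$

*(iii) For every $c>0$ and $\varepsilon>0$, there are a two-point volatility law, a $\theta>0$, and a $\delta\in(0,\varepsilon)$ such that any $L=o(N)$ moment funds satisfy*

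$$
\limsup E\Big[\max_{\pi\in\mathcal L}SR(\pi)^2\Big]\ \le\ \big((1-1/c)_++\varepsilon\big)\,\mathcal S. \tag{15}
$$

*If the funds hold only eigenvectors of $S$ with eigenvalues at least $\delta$, the bound improves to $\varepsilon\mathcal S$.*

The worst case has a small fraction of very calm dates, which carry almost all the information about $\mu$. Averaging buries this information under the noise of the other dates. It survives only in directions along which that noise vanishes in sample, and these make up a share of about $(1-1/c)_+$ of all directions. At $N=153$ and $T=120$, the dimensions used by (Kelly et al., 2024), this expression equals $0.22$.

The last claim in (iii) gives a reason to keep low-variance PCs that has nothing to do with factor structure. The true covariance is the identity. Yet for $c>1$, dropping the PCs with sample variance below $\delta$ destroys nearly everything the moments could deliver.

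### 5.3 Weak Factors

Theorem 3(iii) uses strong variation in volatility. The next example works with any variation at all. For a unit vector $\beta$, let

$$
\Sigma=I+\ell\beta\beta',\qquad\mu=\theta\beta. \tag{16}
$$

The efficient portfolio is then the first population PC. Let $\hat\beta$ be the leading unit eigenvector of $S_\omega$, and let $\pi_\omega=\hat\beta\hat\beta'm_\omega$. This is a spectral shrinkage of the weighted moments.

**Theorem 4 (Unbounded Gains from Reweighting)** *For every $c>0$ and every nonconstant volatility law, there are $\ell>0$ and $C<\infty$ with the following property. In the market (16), for every $\theta>0$ and every fixed finite grid $Z\subset(0,\infty)$, with probability tending to one,*

$$
\max_{\pi\,\in\,\operatorname{span}\{(\hat M+zI)^{-1}m\,:\ z\in Z\}}SR(\pi)\ \le\ C\theta^2,\qquad SR(\pi_\omega)\ \ge\ \theta/C. \tag{17}
$$

The constant does not depend on $\theta$ or on the grid. Hence the gain from reweighting grows without bound as $\theta\to0$, and no fixed refinement of the grid removes it. The reason is that any nonconstant volatility strictly raises the strength a factor needs in order to separate from the sample spectrum. We choose $\ell$ between the thresholds for the weighted and unweighted moments.

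## 6 Conclusions

Under Assumption 1, spectral shrinkage extracts asymptotically everything that a rotation-equivariant investor can learn from the first two sample moments. This does not require the returns themselves to be Gaussian. Under stochastic volatility, however, the moments can lose most of the available information, and reweighting the dates can raise the Sharpe ratio by an arbitrarily large factor.

The results have limits. Theorem 1 uses a growing number of blocks, and does not assert that a fixed Ridge grid reaches the frontier. We do not claim that its exponents are optimal. Theorems 3 and 4 describe worst cases, and the gain from reweighting in factor data remains an empirical question.

## A Proofs

**Proof of Lemma 1.** The moments computed from $D$ are $(O_Nm,O_N\hat MO_N')$. Hence (3) does not change the utility of a moment rule. Completing the square gives (4) with $\mathbb E[u(\pi_D)]$ in place of $\mathcal V$. It remains to show that $\pi_D$ is a moment rule.

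Given $(e,B,\mu,M)$, the entries of $Y-B$ are i.i.d. $N(0,1/T)$. The posterior of $(B,\mu,M)$ is therefore their conditional law given $e$, reweighted by

$$
\exp\big(T\operatorname{tr}(Y'B)-T\|B\|_F^2/2\big). \tag{18}
$$

By Haar invariance, replacing $(Y,e)$ with $(O_1YO_2',O_1e)$ for orthogonal $O_1,O_2$ replaces $\pi_D$ with $O_2\pi_D$. Two pairs $(Y,e)$ with the same $Y'Y$ and $Y'e$ have the same Gram matrix, so they differ by such an $O_1$. Thus $\pi_D$ is an equivariant function of $(m,\hat M)$. □

**Proof of Lemma 2.** Fix the data. For $x,\tilde x\in\mathbb R^n$, put $\Omega=x\tilde x'-\tilde xx'$, $\Omega_T=V\Omega V'$, and $\Omega_N=U\Omega U'$. Act on $(B,\mu,M)$ as in (3) with the rotations $\exp(h\Omega_T)$ and $\exp(h\Omega_N)$, and let $\partial$ denote the derivative at $h=0$. Then

$$
\partial\Gamma=\Omega\Gamma-\Gamma\Omega,\qquad\partial\mu=\Omega_N\mu,\qquad\partial M=\Omega_NM-M\Omega_N.
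$$

The norm of $B$ does not change, and $\operatorname{tr}(Y'B)=\operatorname{tr}(\operatorname{diag}(s)\Gamma)$. The exponent in (18) therefore has derivative $\frac12\operatorname{tr}(\Omega\Xi)=-x'\Xi\tilde x$.

The unconditional law of $(B,\mu,M)$ is invariant under these rotations. So is their law given $e$, provided that $\Omega_Te=0$. Differentiating the invariant integral of a polynomial $\phi$ times (18) gives

$$
\mathbb E[\partial\phi\,|\,\cdot\,]=\mathbb E[\phi\;x'\Xi\tilde x\,|\,\cdot\,]. \tag{19}
$$

This holds given $Y$ for all $x,\tilde x$, and given $D$ for $x,\tilde x\perp y$. The Gaussian factor in (18) and the boundedness of $(\mu,M)$ justify differentiating under the integral.

For (7), let $x$ and $\tilde x$ be the $i$th and $j$th coordinate vectors, and take $\phi=\Xi_{ij}$. Since $\partial\Gamma_{ij}=\Gamma_{jj}-\Gamma_{ii}$, equation (19) is (7).

For (8), let $x_1,\dots,x_{k-1}$ be an orthonormal basis of the range of $Q_b$. Take $x$ in this range and $\tilde x=x_j$. On the block $b$, the vector $U'w$ is proportional to $y$. Hence $\Omega_Nw=0$ and $\partial r=\Omega r$. With $\phi=x_j'r$, equation (19) reads

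$$
\mathbb E_D\big[(x'x_j)(x_j'r)-x'r\big]=\mathbb E_D\big[(x'\Xi x_j)(x_j'r)\big].
$$

Summing over $j$ gives $-(k-2)\,x'\mathbb E_D[r]=\mathbb E_D[x'\Xi Q_br]$, which is (8). □

**Proof of Theorem 1.** All quantities in the theorem are unchanged by (3), so we work in the rotated experiment. Fix $R\ge1$ and $\eta\in(0,1]$.

*Step 1: the partition.* Each index with $s_i>R$ forms its own block. The expected number of these is at most $\mathbb E\operatorname{tr}\hat M/R^2\le KT/R^2$.

For the other indices, put $q_i=s_i+a_i$. By (7), the $q_i$ are strictly decreasing, and

$$
\mathbb E[\Xi_{ij}^2\,|\,Y]\le T(q_i-q_j)^2/2. \tag{20}
$$

Also $|a_i-s_i|\le\chi:=\mathbb E[\|Y-B\|\,|\,Y]$, and $\mathbb E\chi\le1+\sqrt{N/T}\le C$ because $N\le KT$. Thus these $q_i$ lie in $[-\chi,2R+\chi]$.

For a half-open interval $I$, let $b(I)=\{i:s_i\le R,\ q_i\in I\}$. Let $\Xi_b$ denote the principal submatrix of $\Xi$ on $b$. Call $I$ *rough* if

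$$
\mathbb E_D\|\Xi_{b(I)}\|_F^2>\eta\,|b(I)|^2.
$$

By (20) and Markov's inequality, $I$ is rough with probability at most $T|I|^2/\eta$, given $Y$.

Tile the line with intervals of length $d_0=\sqrt{\eta/T}$, and bisect rough intervals until none remains. The process ends, because the $q_i$ are distinct and an interval containing at most one of them is not rough. At length $d=2^{-j}d_0$, at most $C(R+\chi)/d$ intervals contain some $q_i$. Each bisection adds at most one nonempty block. Given $Y$, the expected number of nonempty blocks is therefore at most

$$
C(R+\chi)\Big(\frac1{d_0}+\sum_{j\ge0}\frac{T\,2^{-j}d_0}{\eta}\Big)\le C(R+\chi)\sqrt{T/\eta}.
$$

Finally, split all blocks of size two. The total number $\hat J$ of blocks satisfies

$$
\mathbb E\hat J\le CR\sqrt{T/\eta}+KT/R^2. \tag{21}
$$

*Step 2: the pricing errors.* Let $w$ maximize $\mathbb E_Du$ among the block portfolios for this partition. Then $0\le\mathbb E_Du(w)=\frac12w'M_Dw\le\frac12$, so $\|w\|\le1$. Put $v=\mu-Mw$ and $r=U'v$.

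The first-order conditions say that, on each block, $\mathbb E_Dr$ is orthogonal to $y$. Thus it vanishes on singletons. On a block of size $k\ge3$ it equals $Q_b\mathbb E_Dr$. Such a block is not rough, so (8) and the Cauchy–Schwarz inequality give

$$
\|Q_b\mathbb E_Dr\|^2\le\frac{\mathbb E_D\|\Xi_b\|_F^2}{(k-2)^2}\ \mathbb E_D\sum_{i\in b}r_i^2\le9\eta\,\mathbb E_D\sum_{i\in b}r_i^2.
$$

The reflection $2UU'-I$ of the asset space fixes $Y$ and $w$, and so preserves the posterior. Hence $\mathbb E_Dv$ lies in the range of $U$. Let $\Pi$ project onto the $U_i$ with $s_i\le R$. Since $\mathbb E_Dv=M_D(\pi_D-w)$ and $M_D\succeq I$, equation (4) yields

$$
\mathcal V-\mathbb E[u(w)]\le\tfrac12\mathbb E\|\mathbb E_Dv\|^2\le\tfrac92\,\eta\,\mathbb E\|\Pi v\|^2. \tag{22}
$$

Next, $\|\Pi v\|^2\le\|\Pi M\Pi\|\,v'M^{-1}v$, and

$$
\mathbb E[v'M^{-1}v]=\mathbb E[\mu'M^{-1}\mu-2u(w)]\le1.
$$

Under Assumption 1(b), $\|\Pi M\Pi\|\le K$. Under Assumption 1(a), Lemma 4 gives $\|\Pi M\Pi\|\le CR^2$ outside an event of probability $e^{-T/C}$. On that event we use $\|v\|\le\|\mu\|+\|M\|\le CT$. In both cases,

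$$
\mathcal V-\mathbb E[u(w)]\le C\eta R^2. \tag{23}
$$

*Step 3: the parameters.* We may assume that $\varepsilon=\varepsilon_J\le1$. Otherwise both claims follow by taking $C\ge1$. Since $J\le T$, we have $T\varepsilon\ge1$. Choose $R=(T\varepsilon)^{1/8}$ and $\eta=\varepsilon/R^2$. Then (23) is at most $C\varepsilon$, and (21) gives

$$
\mathbb P(\hat J>J)\le CT^{3/4}\varepsilon^{-1/4}/J=C\varepsilon.
$$

Because $0\in\mathcal B_J$ and $u\le1/2$, the left side of (9) is at least $\mathbb E[u(w)]-\frac12\mathbb P(\hat J>J)$. This proves (9).

For (10), apply (4) to both $\pi$ and $w$:

$$
\mathbb E\|\pi-w\|^2\le2\mathbb E\|\pi-\pi_D\|^2+2\mathbb E\|w-\pi_D\|^2\le4\big(\mathcal V-E[u(\pi)]\big)+C\varepsilon.
$$

The claim follows because $w\in\mathcal B_J$ outside an event of probability $C\varepsilon$. □

**Proof of Corollary 2.** Put $\Lambda(\pi)=1-2u(\pi)$, the mean of $(1-\pi'F)^2$ for a fresh return $F$. A minimizer over $\mathcal B_J$ has $\Lambda\le1$ and $\|\pi\|^2\le\pi'M\pi\le1$. On the unit ball, $\Lambda$ is bounded by $CT$ and is $CT$-Lipschitz.

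There are at most $T^J$ partitions. The intersection of $\mathcal B_J$ with the unit ball therefore has a $T^{-2}$-net with at most $(3T^3)^J$ points, determined by the first $T$ observations.

We select from this net by the median of means; see (Lugosi and Mendelson, 2019). Split the new observations into $k=\lceil8\log(T^2(3T^3)^J)\rceil\le CJ\log T$ equal groups, discarding any remainder. Let $\hat\Lambda(\pi)$ be the median of the group averages of $(1-\pi'F)^2$, and let $\hat\pi$ minimize $\hat\Lambda$ over the net.

Put $\zeta=\sqrt{8Kk/T'}$, which is at most $1/2$ by the condition on $T'$. By the kurtosis bound and Chebyshev's inequality, each group average is within $\zeta\Lambda(\pi)$ of $\Lambda(\pi)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-k/8}$. A union bound shows that, with probability at least $1-T^{-2}$,

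$$
\Lambda(\hat\pi)\le\frac{1+\zeta}{1-\zeta}\Big(\min_{\mathcal B_J}\Lambda+\frac CT\Big).
$$

The exceptional event contributes at most $C/T$ to the expectation. Since $1/T\le\varepsilon_J$, (11) follows from (9). □

**Proof of Lemma 3.** Dividing (12) by $\sqrt{\tau_t}$ gives a Gaussian linear model with the single regressor $\tau_t^{-1/2}$. Its least squares estimate is $m_*$, and its residual sum of squares is $T\hat HS_*$. The residuals determine the differences $F_t-F_j$. This gives the distributional claims.

Gaussian concentration and a union bound give $\|F_t\|^2=\tau_t\operatorname{tr}(\Sigma)(1+o_P(1))$, uniformly in $t$. Hence the actual and ideal weights differ by $o_P(1/T)$, uniformly. The return matrix has operator norm $O_P(\sqrt T)$, and both approximations follow. □

**Proof of Theorem 3.** Since $SR^2\le\|\mu\|^2$, convergence of squared Sharpe ratios in probability implies convergence of their means.

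*Part (i).* By Lemma 3, $m_\omega'\mu\to\theta^2$ and $\|m_\omega\|^2\to\theta^2+c/H$, and the same limits hold for $m_*$. This proves the first claim.

Given the returns and the $\tau_t$, the vector $\mu$ is Gaussian. Its mean is $\alpha m_*$, where $\alpha=\theta^2/(\theta^2+N/(T\hat H))$, and its covariance is at most $\theta^2I/N$. Every rule therefore has

$$
E[SR^2]\le E\|\alpha m_*\|^2+\theta^2/N\to\mathcal S.
$$

*Part (ii).* For $N>T$, the portfolio $\hat M^+m$ is the shortest solution of $F_t'\pi=1$, $t\le T$. These equations say that $\pi$ is orthogonal to all differences $F_t-F_j$ and that $m_*'\pi=1$. Thus $\hat M^+m$ is a positive multiple of $\Pi_0m_*$, where $\Pi_0$ projects onto the orthogonal complement of the differences.

This projection has rank $N-T+1$, is uniformly distributed, and is independent of $(\mu,m_*)$. Hence

$$
\mu'\Pi_0m_*\to(1-1/c)\,\theta^2,\qquad\|\Pi_0m_*\|^2\to(1-1/c)(\theta^2+c/H),
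$$

which gives (14).

*Part (iii).* Let $p\le1/4$ and $\tau_-\le\min(\theta,p/8)$. A date is calm, with $\tau_t=\tau_-$, with probability $p$. Otherwise $\tau_t=\tau_+=(1-p\tau_-)/(1-p)\in[1,4/3]$. Constants in this part depend only on $c$.

Condition on the $\tau_t$, and let $T_-$ and $T_+$ be the sizes of the two groups. We may assume that $T_-/T\in[p/2,2p]$, since this has probability tending to one.

The difference between the two group means is $\sqrt d\,g$, where $d=\tau_-/T_-+\tau_+/T_+$ and $g\sim N(0,I)$. The within-group and between-group decomposition gives

$$
m=\mu+\zeta+\kappa g,\qquad S=\frac{\tau_+}T\big(W+\gamma gg'\big)+\frac{\tau_-}TW_-,\qquad W=\sum_{j=1}^{T_+-1}x_jx_j'. \tag{24}
$$

Here $\zeta=m_*-\mu$, the $x_j$ are standard Gaussian vectors, and $W_-$ is a standard Wishart matrix with $T_--1$ degrees of freedom. The objects $\mu,\zeta,g,W_-$, and the $x_j$ are independent. The constants are

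$$
\gamma=\frac{T_-}T+\frac{T_+\tau_-}{T\tau_+}\le1,\qquad\kappa=\Big(\frac{T_+}T-\frac{T_+/\tau_+}{T_-/\tau_-+T_+/\tau_+}\Big)\sqrt d\ \ge\ \frac1{4\sqrt T}.
$$

For each $j$, consider the linear flow

$$
\dot g=x_j,\qquad\dot x_j=-\gamma g,\qquad\dot\mu=-\kappa x_j,
$$

with all other variables fixed. It preserves volume, and by (24) it preserves both $m$ and $S$. The joint log-density changes along it at the rate

$$
\kappa N\theta^{-2}\mu'x_j-(1-\gamma)g'x_j.
$$

Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalues at least $\delta$. Let $P$ project onto $\Pi\mathcal L$, and put $\Psi=S^+P$. Then $S\Psi=P$, $\|\Psi\|\le1/\delta$, and $\Psi$ has rank at most $L$. The matrix $\Psi$ is a function of $(m,S)$, so it is constant along the flow and need not be smooth.

Integrate $x_j'\Psi\mu$ by parts along the flow and sum over $j$:

$$
\frac{\kappa N}{\theta^2}E[\mu'W\Psi\mu]=E\Big[g'\big((1-\gamma)W+\gamma(T_+-1)I\big)\Psi\mu\Big]+\kappa E\operatorname{tr}(\Psi W). \tag{25}
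$$

Put $a^2=E\|P\mu\|^2$ and multiply (25) by $\tau_+\theta^2/(\kappa NT)$. All moments of $\|W\|/T$, $\|W_-\|/T$, and $\|g\|/\sqrt T$ are bounded. By Cauchy–Schwarz, the right side becomes at most

$$
C\theta^2a/\delta+C\theta^2L/(N\delta).
$$

By (24), the left side becomes

$$
a^2-\frac{\tau_-}TE[\mu'W_-\Psi\mu]-\frac{\tau_+\gamma}TE[(\mu'g)(g'\Psi\mu)]\ \ge\ a^2-\frac{C\tau_-\theta a}\delta-\frac{C\theta^2}{\delta\sqrt T},
$$

where we used $E(\mu'g)^2=\theta^2$. Since $\tau_-\le\theta$ and $L=o(N)$, we conclude that

$$
\limsup E\|P\mu\|^2\le C\theta^4/\delta^2. \tag{26}
$$

The space $\mathcal L$ lies in the orthogonal sum of the ranges of $P$ and $I-\Pi$. Therefore

$$
\max_{\pi\in\mathcal L}SR(\pi)^2\le\|P\mu\|^2+\|(I-\Pi)\mu\|^2. \tag{27}
$$

The second term can be dropped if the funds lie in the range of $\Pi$.

Since $S$ is independent of $\mu$, the mean of the second term is $\theta^2$ times the expected fraction of eigenvalues of $S$ below $\delta$. We have $S\succeq W/T$. By the Marchenko–Pastur law, this fraction is asymptotically at most a number $\varphi(p,\delta)$ that decreases to $(1-(1-p)/c)_+$ as $\delta\downarrow0$. This number does not depend on $\theta$ or $\tau_-$.

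Finally, $\theta^2/\mathcal S=1+c/(H\theta^2)\le1+c\tau_-/(p\theta^2)$. By (26) and (27), the left side of (15), divided by $\mathcal S$, is at most

$$
\big(\varphi(p,\delta)+C\theta^2/\delta^2\big)\big(1+c\tau_-/(p\theta^2)\big).
$$

For funds in the range of $\Pi$, the term $\varphi$ is absent. Choosing $p$, $\delta$, $\theta$, and $\tau_-$ sufficiently small, in that order, proves both claims. □

**Proof of Theorem 4.** Constants here depend only on $c$ and the volatility law. Limits of random quantities are in probability.

*Step 1: the choice of $\ell$.* Let $\rho$ and $G$ be as in Lemma 5(i). For $\operatorname{Im}z>0$, define

$$
h(z)=c\,(zG(z)-1)=c\int\frac{\lambda\,d\rho(\lambda)}{z-\lambda},\qquad\xi=\frac{c\tau G(z)}{1-c\tau G(z)}.
$$

Equation (31) gives $h=E\xi$. Its imaginary part is

$$
\operatorname{Im}z=\frac{-\operatorname{Im}G}{|G|^2}\Big(1-\frac{E|\xi|^2}c\Big),
$$

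so $E|\xi|^2<c$. In particular $|h|\le\sqrt c$. Hence $\lambda\,d\rho$ has a bounded density. Its total mass is one, so $\rho$ has infinite support.

We claim that $\sup\operatorname{Re}h<\sqrt c$ over the upper half-plane. Otherwise, along some sequence of points $z$,

$$
E|\xi-\sqrt c|^2\le2c-2\sqrt c\operatorname{Re}h\to0.
$$

Then $c\tau G(z)=\xi/(1+\xi)$ converges in probability to a nonzero constant. Since $G(z)$ is not random, $\tau$ must be constant, a contradiction.

We can therefore fix $\ell>\sqrt c$ with $\ell\sup\operatorname{Re}h<c$. For this choice,

$$
|c-\ell h(z)|\ge1/C\qquad\text{whenever }\operatorname{Im}z>0. \tag{28}
$$

*Step 2: the factor is spread over the sample spectrum.* Let $S_0=T^{-1}\sum_t(F_t-\mu)(F_t-\mu)'$. The Schur complement formula gives

$$
\beta'(zI-S_0)^{-1}\beta=\frac1{z-(1+\ell)q(z)},
$$

where $q(z)$ does not depend on $\ell$. When $\ell=0$, rotation invariance and Lemma 5(i) show that the left side tends to $G$. Hence $q\to z-1/G$.

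For our $\ell$, the spectral measure of $S_0$ at the vector $\beta$ thus converges to a probability measure $\nu$, with

$$
\int\frac{d\nu(\lambda)}{z-\lambda}=\frac{cG}{c-\ell h},\qquad\int\frac{\lambda\,d\nu(\lambda)}{z-\lambda}=\frac{(1+\ell)h}{c-\ell h}. \tag{29}
$$

The second expression has imaginary part $(1+\ell)c\operatorname{Im}h/|c-\ell h|^2$. By (28) and Stieltjes inversion, $\nu\le C\rho$ on $(0,\infty)$. The first expression has modulus at most $C|G|$, which gives $\nu(\{0\})\le C\rho(\{0\})$. Hence $\nu\le C\rho$.

*Step 3: the Ridge ensemble.* By the Sherman–Morrison formula, $(\hat M+zI)^{-1}m$ is a positive multiple of $(S+zI)^{-1}m$. The ensemble therefore consists of the portfolios $f(S)m$, with $f$ in the span of the functions $(\lambda+z)^{-1}$, $z\in Z$.

Put $\bar\epsilon=m-\mu$, so that $S=S_0-\bar\epsilon\bar\epsilon'$. For $z\in Z$, put $R_z=(S_0+zI)^{-1}$. Multiplying the vectors $F_t-\mu$ by independent random signs preserves their joint law and leaves $S_0$ unchanged. Averaging over these signs gives

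$$
E(\beta'R_z\bar\epsilon)^2=T^{-1}E[\beta'R_zS_0R_z\beta]\le1/(Tz).
$$

The Sherman–Morrison formula also gives

$$
(S+zI)^{-1}=R_z+\big(1+\bar\epsilon'(S+zI)^{-1}\bar\epsilon\big)R_z\bar\epsilon\bar\epsilon'R_z,
$$

and $\|\bar\epsilon\|=O_P(1)$. It follows that $\mu'f(S)m\to\theta^2\int f\,d\nu$.

Next, condition on the $\tau_t$ and on the differences of returns. This fixes $S$ and $m-m_*$. By Lemma 3, $m$ is then Gaussian with covariance $\Sigma/(T\hat H)$. Hence $\|f(S)m\|^2$ has conditional mean at least $\operatorname{tr}f(S)^2/(T\hat H)$ and conditional variance $O_P(1/T)$. The eigenvalue distribution of $S$ tends to $\rho$, since $S$ is a bounded-rank perturbation of the matrix in Lemma 5(i). Using $\nu\le C\rho$, we obtain

$$
|\mu'f(S)m|\le C\theta^2\|f\|_{L^2(\rho)}+o_P(1),\qquad\|f(S)m\|^2\ge\frac cH\|f\|_{L^2(\rho)}^2-o_P(1). \tag{30}
$$

The functions $f$ form a fixed finite-dimensional space, on which $\|\cdot\|_{L^2(\rho)}$ is a norm because $\rho$ has infinite support. The errors in (30) come from linear and quadratic forms in $f$, so they vanish uniformly on its unit sphere. Since $\Sigma\succeq I$, the first bound in (17) follows.

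*Step 4: the weighted rule.* By Lemmas 3 and 5(ii), the leading eigenvalue of $S_*$ is separated from the others. Its unit eigenvector $\beta_*$ satisfies $(\beta_*'\beta)^2\to\varrho^2>0$. By Lemma 3 and this separation, $\|\hat\beta\hat\beta'-\beta_*\beta_*'\|\to0$.

Given the $\tau_t$, the vector $m_*$ is independent of $S_*$, so $\beta_*'m_*=\theta\beta_*'\beta+o_P(1)$. Therefore

$$
SR(\pi_\omega)\to\frac{\theta\varrho}{\sqrt{1+\ell\varrho^2}},
$$

which proves the second bound in (17). □

### A.1 Auxiliary Lemmas

The first lemma applies the small-ball method of (Koltchinskii and Mendelson, 2015).

**Lemma 4** *Under Assumption 1(a), $M\preceq C(\hat M+I)$ with probability at least $1-e^{-T/C}$.*

**Proof of Lemma 4.** Let $\mathcal X=\{x:x'Mx=1,\ \|x\|\le\delta\}$ with $\delta=1/(64K^{3/2})$, and let $\varphi(a)=\min\{1,(4|a|-1)_+\}$. For $x\in\mathcal X$, the Paley–Zygmund inequality gives

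$$
E\varphi(x'F_t)\ge P(|x'F_t|\ge1/2)\ge1/(2K).
$$

The function $\varphi$ is 4-Lipschitz, so symmetrization and contraction give

$$
E\sup_{x\in\mathcal X}\Big(E\varphi(x'F_1)-\frac1T\sum_t\varphi(x'F_t)\Big)\le8\delta\sqrt{\operatorname{tr}M/T}\le\frac1{8K}.
$$

By the bounded differences inequality, the supremum is at most $1/(4K)$ with probability at least $1-e^{-T/C}$. Since $a^2\ge\varphi(a)/16$, on this event $x'\hat Mx\ge1/(64K)$ throughout $\mathcal X$. By homogeneity, every $x$ then satisfies either $x'Mx\le64K\,x'\hat Mx$ or $x'Mx\le\|x\|^2/\delta^2$. □

The second lemma states two published results.

**Lemma 5** *Let $N/T\to c\in(0,\infty)$.*

*(i) (Silverstein and Bai, 1995) The eigenvalue distribution of $T^{-1}\sum_t\tau_tX_tX_t'$ converges almost surely to a probability measure $\rho$. For $\operatorname{Im}z>0$, the transform $G(z)=\int(z-\lambda)^{-1}d\rho(\lambda)$ satisfies*

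$$
z=\frac1{G(z)}+E\Big[\frac{\tau}{1-c\tau G(z)}\Big]. \tag{31}
$$

*For $\tau\equiv1$, $\rho$ is the Marchenko–Pastur law, which has mass $(1-1/c)_+$ at zero and no other atom.*

*(ii) (Paul, 2007; Benaych-Georges and Nadakuditi, 2011) Let $W$ be Wishart with $T-1$ degrees of freedom and scale $I+\ell\beta\beta'$, where $\|\beta\|=1$ and $\ell>\sqrt c$. In probability, the largest eigenvalue of $W/T$ tends to $(1+\ell)(1+c/\ell)$, and the second largest tends to the strictly smaller value $(1+\sqrt c)^2$. The squared inner product of the leading unit eigenvector with $\beta$ tends to $\varrho^2=(1-c/\ell^2)/(1+c/\ell)$.*
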